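# Exact Minimax Cause-Effect Estimation with Underspecified Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When there are fewer instruments than treatments, a linear instrumental variable (IV) model identifies the projection of the causal effect onto the instrumented subspace. Ailer, Hartford and Kilbertus (2023) estimate this projection by two-stage least squares with a pseudoinverse and analyze the estimator in fixed dimension. It can be inconsistent once the number of treatments $d$ is comparable to the sample size $n$. We construct an asymptotically normal estimator for linear contrasts of the projection that allows $d\gg n$, a growing number $k=o(n)$ of instruments, unknown non-Gaussian noise, and any division of the instruments into separate experiments. For instrument strength at least $a$, effect size at most $B$, noise covariance at most the identity and $d=o(n^2)$, we show that the minimax squared error is asymptotic to
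$$\frac{1+B^2}{an}+\frac{2B^2d}{a^2n^2-kd}$$
when $kd/(a^2n^2)$ has a limit below one. Our estimator attains this risk. If the limit is one or more, no estimator attains even the rate $1/n+d/n^2$.

## 1 Introduction

**Motivation.** A randomized drug may serve as an instrument for the expression levels of thousands of genes. Such an experiment cannot identify the whole causal effect $\beta$. Ailer et al. (2023) observe that it identifies the projection $P_\alpha\beta$ onto the directions moved by the instruments. Their Proposition 1 asserts asymptotic normality of a pseudoinverse estimator, and their Proposition 2 gives consistency when several experiments are combined. Both keep the dimension fixed, although the motivating applications often have more treatments than samples.

**Main goal and contributions.** We ask: *How accurately can a component of the projected effect be estimated when both the number of treatments and the number of instruments grow?* Our results are as follows.

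- We prove a central limit theorem with an explicit variance, valid even when the first-stage estimate is dominated by noise (Theorem 1). The limit is the same whether the instruments are randomized together or separately.
- We give a standard error and a randomized polynomial-time implementation (Section 3.2).
- We determine the minimax risk over all estimators, including its constant, and the exact threshold at which its order changes (Theorem 4).

We also correct the fixed-dimensional covariance in Proposition 1 of Ailer et al. (Section 2).

**Related work.** Estimation without full identification is studied by Phillips (1989) and Babii and Florens (2017). Schur et al. (2026) treat many experiments with unpaired data and sparse effects. We assume no sparsity.

The closest general results concern bias reduction for smooth functionals (Koltchinskii and Zhilova, 2021; Koltchinskii and Li, 2023). For analytic functionals, Chang and Kuchibhotla (2026) obtain asymptotic normality given a consistent pilot estimate and effective dimension $o(n/\log^2 n)$. In these limit theorems the linear term dominates. In ours, terms of arbitrarily high order can contribute. Li et al. (2021) debias linear forms of eigenvectors under Gaussian noise, with rates optimal up to logarithms. The scale $\sqrt{kd}$ is familiar from subspace estimation in wide matrices (Cai and Zhang, 2018). To our knowledge, neither our limit law nor our minimax constant was known.

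Several of our tools are established. Combining polynomial approximation with U-statistics for matrix products follows Kong and Valiant (2018) and is related to higher-order influence functions (Robins et al., 2008). Our Gaussian replacement follows Mossel et al. (2010). The implementation uses color coding (Alon et al., 1995), as do Hopkins and Steurer (2017). The lower bound builds on likelihood calculations for undetectable spikes (Onatski et al., 2013; Perry et al., 2018).

## 2 Background and Problem Setting

We use the model of Ailer et al., with column vectors and $k=d_z\le d=d_x$:
$$X=\alpha^TZ+\epsilon_X,\qquad Y=\beta^TX+\epsilon_Y,\qquad \alpha\in\mathbb R^{k\times d}.$$
The noise is centered and independent of $Z$, but $\epsilon_X$ and $\epsilon_Y$ may be dependent. Put
$$A=(\alpha,\alpha\beta),\quad G=\alpha\alpha^T,\quad P_\alpha=\alpha^TG^{-1}\alpha,\quad \theta=P_\alpha\beta .$$
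The target is $\psi=v^T\theta$ for a given unit vector $v$. It equals $v^T\beta$ if either $v$ or $\beta$ lies in the instrumented subspace $\operatorname{im}(\alpha^T)$. Let $\Omega$ be the covariance of the reduced-form noise $\epsilon=(\epsilon_X,\beta^T\epsilon_X+\epsilon_Y)$, and let $\Sigma=\operatorname{Cov}(\epsilon_X)$.

The instruments are divided in advance into $T$ disjoint groups, $1\le T\le k$. Experiment $t$ has $n$ independent units. It gives the instruments in group $t$ independent Rademacher values $Z_{ti}$ and sets the others to zero. Experiments are independent and share the noise law. Stack the blocks $Z_{ti}(X_{ti}^T,Y_{ti})$, $t\le T$, into
$$W_i=(W_i^X,W_i^Y)\in\mathbb R^{k\times(d+1)} .$$
Then $W_1,\dots,W_n$ are i.i.d. with mean $A$.

The variance will involve
$$g=G^{-1}\alpha v,\quad h=G^{-1}\alpha\beta,\quad u_1=(v-P_\alpha v,0),\quad u_2=(-\theta,1),\quad \omega_{ij}=u_i^T\Omega u_j,$$
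$$\sigma^2=\omega_{11}\|h\|^2+\omega_{22}\|g\|^2+2\omega_{12}\,g^Th .$$
Note that $Au_1=Au_2=0$.

**The pseudoinverse estimator.** For $T=1$, the estimator of Ailer et al. is $\hat\alpha^+\hat\pi$, where $(\hat\alpha,\hat\pi)$ is the least-squares estimate of $A$. The derivative of $A\mapsto\psi$ in direction $H$ is $h^THu_1+g^THu_2$. In fixed dimension, the delta method therefore gives asymptotic variance $\sigma^2/n$.

Their Proposition 1 instead gives $\|g\|^2\operatorname{Var}(\epsilon_Y)/n$, which omits the fluctuation of $P_{\hat\alpha}$. The two expressions agree if both $v$ and $\beta$ lie in the instrumented subspace. If $\alpha v=0$, theirs vanishes while $\sigma^2=\|h\|^2v^T\Sigma v$.

In growing dimension the estimator is also biased. For $k=1$, $\alpha^T=\beta=v=e_1$ and $\epsilon\sim\mathcal N(0,I)$, it estimates $\psi=1$ by
$$\frac{\hat\alpha_1\hat\pi}{\|\hat\alpha\|^2}=\frac{1+O_P(n^{-1/2})}{1+d/n}.$$
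It loses the root-$n$ rate when $d\gg\sqrt n$ and tends to zero when $d\gg n$.

**Conditions.** The model, the partition and $v$ may all depend on $n$. Define
$$\tau=\operatorname{tr}\Sigma^2,\qquad \gamma=\operatorname{tr}G^{-2},\qquad \rho=\frac{\gamma\tau}{n^2},\qquad \delta^2=\frac1n+\frac{\tau}{n^2},$$
$$\eta=\frac{\|g\|^2+\|h\|^2}{n}+\frac{\tau\|g\|^2\|h\|^2+k}{n^2},$$
$$s^2=\frac1{1-\rho}\left[\frac{\sigma^2}{n}+\frac{\tau\{\|g\|^2\|h\|^2+(g^Th)^2\}+\gamma\{\omega_{11}\omega_{22}+\omega_{12}^2\}}{n^2}\right].\tag{1}$$
For fixed $0<a<b$, $B>0$, $\varepsilon\in(0,1)$ and $K_0$, consider:

- **(C1)** $aI\preceq G\preceq bI$, $\|\theta\|\le B$ and $\Omega\preceq I$.
- **(C2)** $k/n\to0$, $\tau/n^2\to0$ and $\rho\le1-\varepsilon$.
- **(C3)** $\mathbb E(w^T\epsilon)^4\le K_0(w^T\Omega w)^2$ for all $w$, $s^2\ge\eta/K_0$, and $n^2\eta\to\infty$.

Constants $C,c>0$ depend only on these fixed numbers, and $C_r$ may also depend on $r$. Unmarked matrix norms are operator norms.

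Under (C1) and (C2), $s^2\le C\eta\le C\delta^2$. The last two parts of (C3) exclude degenerate limits. We have $n^2\eta\to\infty$ if $k\to\infty$ or $n(\|\theta\|^2+\|P_\alpha v\|^2)\to\infty$. We have $s^2\ge c\eta$ if the quadratic form $\Omega$ is bounded below on $\operatorname{span}(u_1,u_2)$. Indeed, then $\sigma^2\ge c(\|h\|^2\|u_1\|^2+\|g\|^2)$, and either $\|u_1\|^2\ge1/2$ or $\|g\|^2\ge1/(2b)$.

Section 3 constructs the estimator and Section 4 proves its optimality. The appendices contain the auxiliary lemmas.

## 3 Underidentified IV Estimates in High Dimensions

### 3.1 Estimator for One or Several Experiments

The vector $\theta-(I-\alpha^T\alpha/b)^m\theta$ converges geometrically to $\theta$ and is a polynomial in $A$. We estimate this polynomial without bias. With $(n)_r=n(n-1)\cdots(n-r+1)$, set $\hat\psi=v^T\hat\theta$, where
$$\hat\theta=\sum_{j=1}^m\frac{(-1)^{j-1}\binom mj}{b^j\,(n)_{2j}}\sum_{i_1,\dots,i_{2j}\text{ distinct}}(W^X_{i_1})^TW^X_{i_2}\cdots(W^X_{i_{2j-1}})^TW^Y_{i_{2j}}.\tag{2}$$
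No estimate of the noise covariance is needed.

**Theorem 1.** *Assume (C1) and (C2), and let $m\to\infty$ with $m\delta\to0$. Then*
$$|\mathbb E\hat\psi-\psi|\le Be^{-am/b},\qquad \operatorname{Var}\hat\psi=s^2+o(\eta).$$
*If (C3) also holds, then $(\hat\psi-\mathbb E\hat\psi)/s\xrightarrow{d}\mathcal N(0,1)$. In particular, if (C1)–(C3) hold and $\tau\log^2n=o(n^2)$, the choice $m=\lceil(b/a)\log n\rceil$ gives*
$$(\hat\psi-\psi)/s\xrightarrow{d}\mathcal N(0,1).$$

*Proof.* The bias bound follows from $\mathbb E\hat\theta=\theta-(I-\alpha^T\alpha/b)^m\theta$ and $\theta\in\operatorname{im}(\alpha^T)$. For the last choice of $m$, the bias is at most $B/n=o(s)$.

*Step 1: orthogonal decomposition.* Let $\xi_i=W_i-A$ have covariance operator $\mathcal V$. For a matrix $M$ with blocks $M_t$,
$$\langle M,\xi_i\rangle=\sum_tZ_{ti}^TM_t\epsilon_{ti}+\sum_t\{Z_{ti}^TM_tA_t^TZ_{ti}-\operatorname{tr}(M_tA_t^T)\}.\tag{3}$$
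The two sums are uncorrelated. The first has variance $\|M\Omega^{1/2}\|_F^2$, and the second has variance at most $2\|MA^T\|_F^2$. Hence, for every partition,
$$I\otimes\Omega\preceq\mathcal V\preceq I\otimes(\Omega+2A^TA).\tag{4}$$

For a homogeneous polynomial $p$ of degree $r$ on $\mathbb R^{k\times(d+1)}$, write $p[\cdot,\dots,\cdot]$ for its symmetric multilinear form. Let $K_p$ be the symmetric coefficient tensor of $E\mapsto p(n^{-1/2}\mathcal V^{1/2}E)$, and define
$$\langle p,q\rangle=r!\langle K_p,K_q\rangle,\qquad \|p\|^2=\langle p,p\rangle .$$
A *flattening* of $K_p$ is the matrix obtained by dividing its $r$ slots into two nonempty groups. Let $[p]$ be the largest operator norm of a flattening, with $[p]=0$ for $r=1$. Both $\|p\|$ and $[p]$ are seminorms. Both increase with $\mathcal V$, because decreasing $\mathcal V$ applies a contraction to each slot.

Write $\mathbb E\hat\psi=f^m(A)$ for the polynomial estimated in (2), and let $f^m_r(H)$ be the degree-$r$ part of $f^m(A+H)$. Substituting $W_i=A+\xi_i$ gives
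$$\hat\psi-\mathbb E\hat\psi=\sum_{r=1}^{2m}U(f_r^m),\qquad U(p)=\frac1{(n)_r}\sum_{\text{distinct}}p[\xi_{i_1},\dots,\xi_{i_r}].$$
Terms with different index sets are orthogonal, so
$$\mathbb EU(p)^2=\frac{n^r}{(n)_r}\|p\|^2,\qquad \operatorname{Var}\hat\psi=\sum_{r=1}^{2m}\frac{n^r}{(n)_r}\|f^m_r\|^2.\tag{5}$$
Since $m^2/n\to0$, we have $n^r/(n)_r\to1$ uniformly over $r\le2m$.

*Step 2: the variance.* Let $J=\operatorname{diag}(I_d,0)$, $\bar v=(v,0)$ and $\bar e=(0,\dots,0,1)$. Let $\Gamma$ be the circle $|z-b|=b-\varepsilon a/4$, which encloses $[a,b]$ but not $0$. For $z\in\Gamma\cup\{0\}$ define
$$F^z(A')=(A'\bar v)^T(A'JA'^T-zI)^{-1}A'\bar e ,$$
and let $F^z_r$ be its degree-$r$ Taylor term at $A$. Thus $F^0(A)=\psi$. The following estimate is proved in Appendix A.

**Lemma 2.** *Under (C1), (C2) and $m\delta\to0$, the following hold for large $n$, uniformly in $z\in\Gamma\cup\{0\}$.*

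1. *$\|F^z_r\|\le Ce^{-cr}\sqrt\eta$ for $1\le r\le2m$.*
2. *$[F^z_r]\le C_r(\delta\sqrt\eta+1/n)$ for each fixed $r$.*
3. *$\sum_{r=1}^{r_0}\|F_r^0\|^2=s^2+O(e^{-cr_0}\eta)+o(\eta)$ for each fixed $r_0$.*

Near $A$, Cauchy's formula gives
$$f^m-F^0=\frac1{2\pi \mathrm i}\oint_\Gamma\frac{(1-z/b)^m}{z}F^z\,dz.\tag{6}$$
On $\Gamma$ we have $|1-z/b|=1-\varepsilon a/(4b)$. Therefore
$$\|f^m_r-F^0_r\|\le Ce^{-cm-cr}\sqrt\eta\qquad(r\le 2m).$$
Together with (5) and Lemma 2, this proves the variance formula.

*Step 3: normality.* By the same bounds, $(\hat\psi-\mathbb E\hat\psi)/s$ is within $Ce^{-cr_0}+o(1)$ in $L^2$ of
$$\Psi=s^{-1}\sum_{r=1}^{r_0}U(F_r^0).$$
Fix $r_0$, and replace the $\xi_i$ one at a time by Gaussian matrices with covariance $\mathcal V$. The part of $\Psi$ containing $\xi_i$ is linear in $\xi_i$ and has second moment $O(1/n)$. By Lemma 6 in Appendix B, its third absolute moment is $O(n^{-3/2})$ at every stage of the replacement.

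For a test function with three bounded derivatives, the Taylor terms up to order two have the same expectation before and after each replacement. The total change is thus $O(n^{-1/2})$.

With Gaussian inputs, $U(F_r^0)/s$ is a multiple Wiener integral of order $r$, with kernel
$$s^{-1}K_{F_r^0}\otimes\frac{n^{r/2}}{(n)_r}\mathbf 1\{i_1,\dots,i_r\text{ distinct}\}.$$
The second factor has Frobenius norm tending to one. Every contraction of this kernel with itself over $1,\dots,r-1$ slots therefore has norm at most $C[F_r^0]\|F_r^0\|/s^2$. This tends to zero by Lemma 2 and (C3).

Multiple Wiener integrals of distinct fixed orders, whose variances converge and whose contractions vanish in this sense, converge jointly to independent centered normals (Nualart and Peccati, 2005; Peccati and Tudor, 2005). Apply this along any subsequence on which all the ratios $\|F_r^0\|^2/s^2$ converge. Their limits sum to one by Lemma 2. Letting $r_0\to\infty$ completes the proof. ∎

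For a fixed model, $ns^2\to\sigma^2$, so no precision is lost relative to the pseudoinverse estimator. Formula (1) does not involve $T$. With $n$ units per experiment, randomizing one instrument at a time gives the same limit as randomizing all of them together.

### 3.2 Confidence Intervals and Computation

Fix an integer $m_0$ and divide the $W_i$ into three equal parts, discarding any remainder. The coefficients of $f_r^{m_0}$ are polynomials in $A$. Let $\hat p_r$ and $\hat p_r'$ be the U-statistic estimates of $f_r^{m_0}$ from the first and second parts.

From the third part, form differences $\tilde\xi=(W_i-W_{i'})/\sqrt2$ of disjoint pairs and group them into disjoint $2m_0$-tuples. Let $\hat s^2$ be the average over these tuples of
$$\sum_{r=1}^{2m_0}\frac{r!}{n^r}\,\hat p_r[\tilde\xi_1,\dots,\tilde\xi_r]\,\hat p'_r[\tilde\xi_1,\dots,\tilde\xi_r].$$

**Proposition 3.** *Under (C1)–(C3), $\hat s^2/s^2=1+O(e^{-cm_0})+o_P(1)$.*

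*Proof.* Given the first two parts, $\hat s^2$ has mean $\sum_r\langle\hat p_r,\hat p_r'\rangle$. By Lemma 6, its conditional standard deviation is $O(n^{-1/2})\sum_r\|\hat p_r\|\|\hat p_r'\|$.

Apply the decomposition of Step 1 to $K_{\hat p_r}$. Its covariance operator is a finite sum of bounded multiples of $\mathsf K_l\mathsf K_l^T$, $l\ge1$, where $\mathsf K_l$ is the flattening of $K_{f^{m_0}_{r+l}}$ into $r$ and $l$ slots. By (6) and Lemma 2, this operator has trace $O(\eta)$ and norm $o(\eta)$. Independence of the two estimates now gives
$$\|\hat p_r\|^2=O_P(\eta),\qquad \langle\hat p_r,\hat p_r'\rangle=\|f_r^{m_0}\|^2+o_P(\eta).$$
Finally, (6) and Lemma 2 give $\sum_r\|f_r^{m_0}\|^2=s^2+O(e^{-cm_0}\eta)+o(\eta)$. ∎

Under the last assertion of Theorem 1, the normal interval with standard error $\max(\hat s^2,0)^{1/2}$ thus has asymptotic coverage within $O(e^{-cm_0})$ of its nominal level.

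**Computation.** Put $M=2m$. Draw $M$ disjoint random blocks of $\lfloor n/M\rfloor$ observations, and evaluate (2) on the $M$ block means. Given the data, the result has expectation $\hat\theta$.

Since $n/\lfloor n/M\rfloor\le2M$ and $M^r/(M)_r\le e^M$, formula (5) bounds its variance in direction $v$ by $(2e)^M\operatorname{Var}\hat\psi$. An average of $\lceil n(2e)^M\rceil$ draws therefore differs from $\hat\psi$ by at most $\operatorname{Var}(\hat\psi)/n$ in mean square.

Within a draw, store for each subset of blocks the sum of the products over all its orderings. These sums can be computed recursively by choosing the leftmost factor, so a draw costs $O((n+2^MM)kd)$ operations. The total cost is polynomial when $m=O(\log n)$.

## 4 Minimax Risk and Sharp Threshold

We next show that the factor $1/(1-\rho)$ in (1) cannot be avoided in the worst case. For any given partition into experiments, let
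$$\mathcal R_n=\inf_{\tilde\psi}\ \sup\ \mathbb E(\tilde\psi-\psi)^2,\qquad \bar\delta^2=\frac1n+\frac d{n^2}.$$
The infimum is over all estimators and the supremum is over all models satisfying (C1).

**Theorem 4.** *Suppose $k/n\to0$, $d/n^2\to0$ and $kd/(a^2n^2)\to\rho_*\in[0,\infty]$.*

1. *If $\rho_*<1$, then*
$$\mathcal R_n=(1+o(1))\left[\frac{1+B^2}{an}+\frac{2B^2d}{a^2n^2-kd}\right].$$
*Estimator (2) with $m=\lceil(2b/a)\log(1/\bar\delta)\rceil$ attains this risk.*
2. *If $\rho_*\ge1$, then $\mathcal R_n/\bar\delta^2\to\infty$.*

*The lower bounds hold even if it is known that $\epsilon\sim\mathcal N(0,I)$ and $\beta=\theta$.*

*Proof. Upper bound.* Theorem 1 holds along every sequence of models in the class, and hence uniformly. The bias is at most $B\bar\delta^2$. In (1), use
$$\tau\le d,\qquad \gamma\le k/a^2,\qquad \|g\|^2\le\|P_\alpha v\|^2/a,\qquad \|h\|^2\le B^2/a .$$
Since $u_1\perp u_2$,
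$$\sigma^2\le\|hu_1^T+gu_2^T\|_F^2\le\frac{B^2(1-\|P_\alpha v\|^2)+(1+B^2)\|P_\alpha v\|^2}{a}\le\frac{1+B^2}a.$$
Both $k/n^2$ and $\rho/n$ are $o(\bar\delta^2)$, which gives the stated upper bound.

For the lower bound, we hide several weak random directions in the first stage.

*Step 1: a Gaussian matrix model.* Take $\epsilon\sim\mathcal N(0,I)$ and, by rotation, $v=e_1$. A Rademacher matrix with $n$ rows and at most $k$ columns has norm at most $\sqrt n+C(\sqrt k+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). Take $t=(nk)^{1/4}$ and a union bound over experiments. With probability tending to one, the block-diagonal design $\mathbf Z$ satisfies $\|\mathbf Z\|^2\le n'$ for a deterministic $n'\sim n$.

On this event, the data can be simulated from $A+E/\sqrt{n'}$, where $E$ has independent standard normal entries. Multiply by $\mathbf Z$ and add independent Gaussian columns with covariance $I-\mathbf Z\mathbf Z^T/n'$. Since $n'\sim n$, it suffices to prove the bound for the observation $\sqrt nA+E$.

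Pass to a subsequence on which $1/(n\bar\delta^2)\to w_0\in[0,1]$. Fix $a_1\in(a,b)$ and $B_1\in(0,B)$, and put $D=d-1$ and $\zeta=\sqrt D/n$. We first treat $\rho_*>0$, in which case $n/D\to0$ and $k/D\to0$.

*Step 2: the priors.* Fix $\kappa\in(0,a^2\rho_*)$ and let $k'=\lfloor\kappa/\zeta^2\rfloor$. Then $k'\to\infty$ and eventually $k'<k$. Fix an integer $N$ and put $x_l=\iota l$ for $l\le N$, where $\iota>0$ is sufficiently small given $N,\kappa,a_1,b$.

Draw independent vectors $y_1,\dots,y_N\in\mathbb R^k$, with independent uniform entries $\pm1/\sqrt{k'}$ in positions $2,\dots,k'+1$ and zeros elsewhere. For $\vartheta=(t_1,t_2,\phi)\in(0,\infty)^{N+2}$, set
$$\Lambda=a_1(I-e_1e_1^T)+\sum_{l=1}^Nx_l(\sqrt{\zeta\phi_l}\,e_1+y_l)(\sqrt{\zeta\phi_l}\,e_1+y_l)^T.$$
Given $\Lambda$, let $\alpha'$ have $D$ independent $\mathcal N(0,\Lambda/D)$ columns. Define
$$\alpha=(p_1e_1,\alpha'),\quad \beta=\alpha^+(p_2e_1),\quad p_1=\sqrt{a_1}+\frac{t_1}{\sqrt n},\quad p_2=B_1\sqrt{a_1}+\frac{t_2}{\sqrt n}.$$

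Since $k/D\to0$, we have $G=a_1I+\sum_lx_ly_ly_l^T+o_P(1)$ in operator norm. Let $q$ be the squared distance of the first row of $\alpha'$ from the span of its other rows. Then $(G^{-1})_{11}=1/(p_1^2+q)$, so
$$\psi=\frac{p_1p_2}{p_1^2+q},\qquad \|\theta\|\le\frac{p_2}{p_1}.$$
In particular, (C1) holds with probability tending to one.

By Gaussian regression, $q$ is a $\chi^2_{D-k+1}/D$ variable times
$$\min_{u\perp e_1}(e_1+u)^T\Lambda(e_1+u)=\zeta\,\sqrt\phi^{\,T}\left[\operatorname{diag}(x)^{-1}+\frac{(y_l^Ty_{l'})_{l,l'}}{a_1}\right]^{-1}\sqrt\phi .$$
The Gram matrix of the $y_l$ tends to $I$ in probability. With $\mu_l=x_l/(1+x_l/a_1)$, it follows that
$$\psi=B_1+\frac{t_2-B_1t_1}{\sqrt{a_1n}}-\frac{B_1\zeta}{a_1}\mu^T\phi+o_P(\bar\delta).\tag{7}$$
Hence $(\psi-B_1)/\bar\delta\to\lambda^T\vartheta$ in probability, for a fixed vector $\lambda$.

*Step 3: likelihood moments.* Let $L_\vartheta$ be the density of the observation under this prior, relative to its law when $t_1=t_2=0$ and $\Lambda=a_1(I-e_1e_1^T)$. Whiten the $D$ middle columns using this reference law. Given the $y_l$, they are independent $\mathcal N(0,I+VV^T)$, where $V$ has columns
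$$\sqrt{nx_l/D}\,\{\sqrt{\zeta\phi_l}\,e_1+(1+na_1/D)^{-1/2}y_l\}.$$

Take independent draws $V_1,\dots,V_4$ at parameters $\vartheta^1,\dots,\vartheta^4$. For one column, the expected product of the four conditional likelihood ratios is
$$\Big[\prod_i\det(I+V_i^TV_i)\cdot\det\Big(I-\sum_iV_i(I+V_i^TV_i)^{-1}V_i^T\Big)\Big]^{-1/2}=\det(I-\mathsf O)^{-1/2}.$$
Here $\mathsf O$ has zero diagonal blocks and off-diagonal blocks $V_i^TV_j$, and the equality follows from Sylvester's identity. Since $\operatorname{tr}\mathsf O=0$ and $\|\mathsf O\|\to0$ uniformly over the draws, the $D$ columns together contribute
$$\exp\Big\{(1+o(1))\frac D2\sum_{i<j}\|V_i^TV_j\|_F^2\Big\}.\tag{8}$$

By the multivariate central limit theorem, the entries $\sqrt D(V_i^TV_j)_{ll'}$, $i<j$, converge jointly to
$$\sqrt{x_lx_{l'}}\Big(\sqrt{\phi^i_l\phi^j_{l'}}+\kappa^{-1/2}\mathsf N_{ijll'}\Big),$$
with independent standard normals $\mathsf N_{ijll'}$. Each random part is a bounded multiple of a normalized Rademacher sum. For small $\iota$, Hölder's inequality and sub-Gaussianity bound (8) in $L^2$, so its expectation converges.

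For $0\le y<1$ and a standard normal $\mathsf N$,
$$\mathbb Ee^{y(u+\mathsf N)^2/2}=(1-y)^{-1/2}e^{yu^2/(2(1-y))}.$$
Applying this, and including the two Gaussian mean shifts $t_1,t_2$, gives
$$\mathbb E\prod_{i=1}^4L_{\vartheta^i}\to C_0\exp\Big\{\sum_{i<j}(\vartheta^i)^T\mathcal I\vartheta^j\Big\},\tag{9}$$
where $C_0$ does not depend on the $\vartheta^i$, and
$$\mathcal I=\operatorname{diag}(1,1,\mathcal K),\qquad \mathcal K_{ll'}=\frac{x_lx_{l'}}{2(1-x_lx_{l'}/\kappa)}.$$

*Step 4: the information bound.* Take $z$ with $z^T\mathcal Iz=1$ and $\lambda^Tz\ne0$. For any $M>0$, the positive orthant contains a segment $\{\vartheta^0+tz:|t|\le M\}$. By (9) and Lemma 7 in Appendix B, Bayes risks for estimating $t$ are asymptotically at least those in the experiment $\mathcal N(t,1)$. The supremum of the latter, over $M$ and finitely supported rational priors, is one.

By (7), an estimator of $\psi$ gives an estimator of $t$ after an affine change and clipping to $[-M,M]$. The loss is then bounded, so the event that (C1) fails and the remainder in (7) contribute $o(1)$. Hence $\liminf\mathcal R_n/\bar\delta^2\ge(\lambda^Tz)^2$. Optimizing over $z$ yields
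$$\liminf\frac{\mathcal R_n}{\bar\delta^2}\ge w_0\frac{1+B_1^2}{a_1}+(1-w_0)\frac{B_1^2}{a_1^2}\sup_{z\in\mathbb R^N\setminus\{0\}}\frac{(\mu^Tz)^2}{z^T\mathcal Kz}.\tag{10}$$

Write $m_j=\sum_lz_lx_l^{j+1}$. Expanding geometric series,
$$\mu^Tz=\sum_{j\ge0}(-a_1)^{-j}m_j,\qquad z^T\mathcal Kz=\frac12\sum_{j\ge0}\kappa^{-j}m_j^2.$$
Solve the Vandermonde system $m_j=(-\kappa/a_1)^j$ for $0\le j<N$. Its solution is $O(\iota^{-N})$, so $|m_j|\le C'\iota^{-N}(N\iota)^{j+1}$ with $C'$ independent of $\iota$ and $j$. The tails $j\ge N$ of both series thus vanish as $\iota\to0$, and the ratio in (10) tends to
$$2\sum_{j<N}(\kappa/a_1^2)^j .$$

Now let $N\to\infty$, $\kappa\uparrow a^2\rho_*$, $a_1\downarrow a$ and $B_1\uparrow B$. This gives $2\sum_{j\ge0}\rho_*^j$, which is $2/(1-\rho_*)$ for $\rho_*<1$ and infinite otherwise. Since $w_0=0$ when $\rho_*>0$, both assertions follow in this case.

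*Step 5: the case $\rho_*=0$.* If $w_0<1$, then $D\to\infty$ and $k/D\to0$. Repeat the argument with $N=1$ and $y_1=0$. Now $\|\mathsf O\|=O(D^{-1/2})$, $\mu=x_1$ and $\mathcal K=x_1^2/2$, so the ratio in (10) is two.

If $w_0=1$, fix $\alpha'$ with first row zero and the other rows orthogonal of squared length $a_1$, and vary only $t_1,t_2$. This gives the first term of (10), which suffices. ∎

Within the range of Theorem 4, root-$n$ estimation is therefore possible exactly when $d=O(n)$.

## 5 Conclusion

Contrasts of the projected causal effect admit normal inference with far more treatments than samples. We obtained the limiting variance, a standard error and the exact minimax risk, all unchanged by dividing the instruments among experiments. The rate $1/n+d/n^2$ holds below the threshold $kd=a^2n^2$ and fails from there on.

We have not determined the slower rate beyond the threshold, or the constant when $k$ is proportional to $n$. The results assume the linear model, a Rademacher design fixed in advance and bounds on the spectrum of $G$. The exponent of the running time grows with $b/a$, and we have not evaluated the estimator empirically.

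## Appendix A. Details of the Variance Calculation

A *word* of degree $r$ in a matrix variable $E$ is a polynomial
$$w(E)=x^TE^\circ M_1E^\circ\cdots M_{r-1}E^\circ y,$$
where each $E^\circ$ is $E$ or $E^T$. We call the $M_i$ its *links*. Norms of words refer to their coefficient tensors in $E$.

Put $|w|=\|x\|\|y\|\prod_i\|M_i\|_F$. Let $|w|_*$ be the largest value obtained by replacing one Frobenius norm in this product by the operator norm. For two words with the same pattern of transposes, put
$$\mathcal D(w,w')=\langle x,x'\rangle\langle y,y'\rangle\prod_i\langle M_i,M_i'\rangle,$$
and put $\mathcal D(w,w')=0$ otherwise. Write $w^T$ for the same polynomial expressed in transposed order.

**Lemma 5.** *Let $\nu(M)=\|M\|_F+r\|M\|$. Words of degree $r$ satisfy*
$$\|w\|\le\sqrt r\,\|x\|\|y\|\prod_i\nu(M_i).$$
*For $r\ge2$, they also satisfy $[w]\le|w|_*$ and*
$$|\langle w,w'\rangle-\mathcal D(w,w')-\mathcal D(w,w'^T)|\le r!\,|w|_*|w'|.\tag{11}$$

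*Proof.* Before symmetrization, the coefficient tensor is the tensor product of $M_0=yx^T$ and the links. Each slot has a row index and a column index. Link $i$ carries one index from slot $i$ and one from slot $i+1$.

A flattening of this tensor is a Kronecker product. A link contributes its operator norm if its two slots are separated, and its Frobenius norm otherwise. Some link is separated, so averaging over orderings of the slots gives $[w]\le|w|_*$.

Next, $\langle w,w'\rangle=\sum_\pi t_\pi$, where the permutation $\pi$ identifies slot $i$ of $w$ with slot $\pi(i)$ of $w'$. Every summed index occurs in one $M_i$ and one $\overline{M'_l}$. Thus $t_\pi$ is a product of traces along cycles that alternate between the matrices of the two words.

Call link $i$ *tight* if its cycle consists only of $M_i$ and one link of $w'$. Such a cycle is bounded by the product of the two Frobenius norms. Every other cycle is bounded by the operator norms of its matrices from $w$ times the Frobenius norms of those from $w'$. For length at least four, this is Hölder's inequality. For length two, it holds because $M_0$ and $M_0'$ have rank at most one. Consequently,
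$$|t_\pi|\le|w'|\,\|x\|\|y\|\prod_{i\text{ tight}}\|M_i\|_F\prod_{i\text{ not tight}}\|M_i\| .$$

Given $\pi(i)$, at most one value of $\pi(i+1)$ makes link $i$ tight. Summing successively over $\pi(r),\dots,\pi(1)$, with $w'=w$, proves the norm bound.

If every link is tight, then $|\pi(i+1)-\pi(i)|=1$ for all $i$, so $\pi$ is the identity or the reversal. These make every link tight exactly when the corresponding transpose patterns agree, and they then give the two $\mathcal D$ terms. All other terms are at most $|w|_*|w'|$. ∎

*Proof of Lemma 2.* By (4) and monotonicity, it suffices to treat $\mathcal V=I\otimes S$ for both $S=\Omega$ and $S=\Omega+2A^TA$. In each case,
$$\|S\|\le C,\qquad u_i^TSu_j=\omega_{ij},\qquad \|S^{1/2}JS^{1/2}\|_F=\sqrt\tau+O(\sqrt k).\tag{12}$$

Put $H=n^{-1/2}ES^{1/2}$, $R=(G-zI)^{-1}$ and $Q=HJH^T$. The resolvent expansion is
$$F^z(A+H)=\sum_{j\ge0}(-1)^j(A\bar v+H\bar v)^TR\,\{(Q+HJA^T+AJH^T)R\}^j(A\bar e+H\bar e).$$
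Multiplying out gives words in $E$. Each of the two *ends* is fixed or noisy, according as it uses $A$ or $H$. Each of the $j$ *middle factors* is quadratic or linear in $H$.

Let $N\ge1$ be $j$ plus the number of noisy ends. The word has $N-1$ links containing $R$, and one link $S^{1/2}JS^{1/2}$ per quadratic factor. A linear factor multiplies an adjacent link or end vector by a matrix of bounded norm, which we charge to that factor.

*Part 1.* For $r\le2m$, Lemma 5 bounds a word by $\sqrt r\,\nu(R)^{N-1}$ times the product of the following weights.

| Piece | Weight |
|---|---|
| Fixed left end | $C\lVert g\rVert$ |
| Fixed right end | $C\lVert h\rVert$ |
| Noisy end or linear factor | $Cn^{-1/2}$ |
| Quadratic factor | $\sqrt\tau/n+Cn^{-1/2}$ |

The three choices for a middle factor have total weight at most $\delta'=\sqrt\tau/n+Cn^{-1/2}$.

Every eigenvalue $t$ of $G$ satisfies $|t-z|\ge(1-\varepsilon/4)t$. Hence $\tau\|R\|_F^2/n^2\le1-\varepsilon/2$. For large $n$ and a constant $\lambda_0$,
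$$\nu(R)\delta'\le\sqrt{1-\varepsilon/2}+C\sqrt{k/n}+Cm\delta\le\lambda_0<1.$$
Also $\nu(R)\le Cr\sqrt k$ and $k\delta^2\le C$. The latter implies
$$(\|g\|+\sqrt{k/n})(\|h\|+\sqrt{k/n})\,\delta\le C\sqrt\eta.\tag{13}$$

The degree-$r$ words with $j\ge1$ middle factors therefore have total norm at most $Cr^{5/2}\lambda_0^{j-1}\sqrt\eta$. Those with $j=0$ have total norm at most
$$C\{(\|g\|+\|h\|)/\sqrt n+\sqrt k/n\}\le C\sqrt\eta .$$
Since $j\ge(r-2)/2$, summing over $j$ proves part 1.

*Part 2.* Fix $r$. The same accounting gives
$$|w|\le C_r\,\ell_1\ell_2\,\delta^jk^{(N-1)/2}\le C_r\sqrt\eta,\tag{14}$$
where $\ell_1=\|g\|$ and $\ell_2=\|h\|$ for fixed ends, and $\ell_i=n^{-1/2}$ for noisy ends.

Using the operator norm in a quadratic factor replaces $\delta$ by $1/n\le\delta^2$. Using it in a link containing $R$ removes a factor $\sqrt k$. If $j\ge1$, what remains is $\delta$ times the expression in (14) for $j-1$ and $N-1\ge1$. Thus $|w|_*\le C_r\delta\sqrt\eta$, except for the word with two noisy ends and $j=0$. For that word, $|w|_*\le C/n$. Lemma 5 gives part 2.

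*Part 3.* Now $R=G^{-1}$. A word of degree at least two with a linear factor has $N\ge2$. Removing that factor and one link from the bound (14) shows that its norm is at most $C_r\sqrt{k/n}\sqrt\eta=o(\sqrt\eta)$.

Retain the words without linear factors. Also retain those in which a linear factor next to a fixed end combines with a noisy end to give $u_1=\bar v-JA^Tg$ or $u_2=\bar e-JA^Th$. All words of degree one are retained. Up to an overall sign for each expression, we obtain, for $j\ge0$,
$$u_1^TH^T(RQ)^jh+g^T(QR)^jHu_2,\qquad g^TQ(RQ)^jh,\qquad u_1^TH^TR(QR)^jHu_2 .$$
Their degrees are $2j+1$, $2j+2$ and $2j+2$. By (11) and (12), their squared norms are, up to $o(\eta)$,
$$\rho^j\frac{\sigma^2}n,\qquad \rho^j\frac{\tau\{\|g\|^2\|h\|^2+(g^Th)^2\}}{n^2},\qquad \rho^j\frac{\gamma(\omega_{11}\omega_{22}+\omega_{12}^2)}{n^2}.$$

Here the $O(\sqrt k)$ term in (12) changes $\tau$ by $o(n+\tau)$ and $\rho$ by $o(1)$, which costs $o(\eta)$. The error in (11) is $o(\eta)$ by the bounds in part 2, except for $u_1^TH^TRHu_2$ paired with itself. In that case both permutations are tight and there is no error.

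The two expressions of equal degree have different transpose patterns in either order. Applying (11) with $w=g^TQ(RQ)^jh$ shows that their inner product is $o(\eta)$. Summing the three geometric series gives (1), and their tail beyond degree $r_0$ is $O(e^{-cr_0}\eta)$. ∎

## Appendix B. Additional Lemmas

**Lemma 6.** *Assume the fourth-moment bound in (C3). Let $p$ be a polynomial of degree at most $r$ that is affine in each of finitely many independent matrices. Suppose each matrix is distributed as $\xi_1$, as $(\xi_1-\xi_2)/\sqrt2$, or as a centered Gaussian. Then $\|p\|_{L^4}^2\le C^r\|p\|_{L^2}^2$.*

*Proof.* This is the usual induction for Bonami's inequality. Suppose first that every linear form $\ell$ in each centered input satisfies $\mathbb E\ell^4\le K(\mathbb E\ell^2)^2$.

Write $p=p_0+p_1$, where $p_1$ is linear in the last input and $p_0$ does not involve it. Since $\mathbb Ep_0^3p_1=0$,
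$$\mathbb Ep^4\le\mathbb Ep_0^4+8\,\mathbb Ep_0^2p_1^2+3\,\mathbb Ep_1^4.$$
The conditional variance of $p_1$ given the other inputs is a sum of squares of polynomials of degree at most $r-1$. By induction on the number of inputs and Minkowski's inequality, its $L^2$ norm is at most $C^{r-1}\mathbb Ep_1^2$. With $v_i=\mathbb Ep_i^2$, we obtain
$$\mathbb Ep^4\le C^{2r}v_0^2+8C^{2r-1}v_0v_1+3KC^{2r-2}v_1^2\le C^{2r}(v_0+v_1)^2,$$
provided $C\ge\max(4,\sqrt{3K})$.

It remains to check the linear forms. The first sum in (3) has kurtosis at most $3K_0$, by conditioning on the noise and applying the inequalities of Khintchine and Minkowski. The second has bounded kurtosis by the preceding induction for Rademacher inputs. The two sums are uncorrelated, so their total has bounded kurtosis. The same follows for differences of independent copies, and it is immediate for Gaussians. ∎

**Lemma 7.** *Suppose the likelihood ratios $L_\vartheta$ satisfy (9) on a segment $\{\vartheta^0+tz:|t|<M\}$ with $z^T\mathcal Iz=1$. For every finitely supported prior on $\mathbb Q\cap(-M,M)$, the lower limit of the squared-error Bayes risks for $t$ is at least the Bayes risk in the experiment $\mathcal N(t,1)$.*

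*Proof.* Write $L_t=L_{\vartheta^0+tz}$ and $\tilde L_t=e^{t^2/2}L_t$. By (9), the limit of $\mathbb E\prod_{i=1}^4\tilde L_{t_i}$ depends only on $\sum_it_i$. Therefore
$$\mathbb E(\tilde L_{t-u}\tilde L_{t+u}-\tilde L_t^2)^2\to0 .$$

By tightness, every subsequence has a further subsequence along which $(L_t)$ converges in law, jointly over rational $t$, to some $(\ell_t)$. Bounded fourth moments give $\mathbb E\ell_t=1$. Almost surely, $\tilde\ell_t=e^{t^2/2}\ell_t$ satisfies $\tilde\ell_{t-u}\tilde\ell_{t+u}=\tilde\ell_t^2$ for all admissible rationals.

Along rational arithmetic progressions, this shows that either all $\ell_t$ vanish or $\log\tilde\ell_t$ is affine in $t$. Thus $\ell_t=\ell_0e^{t\Xi-t^2/2}$ for some random variable $\Xi$. Under the probability measure $\ell_0\,d\mathbb P$, its moment generating function equals $e^{t^2/2}$ on a dense subset of $(-M,M)$. Hence $\Xi$ is standard normal under this measure.

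For prior weights $\pi_t$, the Bayes risk is
$$\mathbb E\min_y\sum_t\pi_tL_t(y-t)^2 .$$
The integrand is nonnegative, continuous and homogeneous of degree one in $(L_t)$. By the portmanteau theorem, the lower limit is at least the same expression with $\ell_t$ in place of $L_t$. That expression is the Bayes risk in $\mathcal N(t,1)$. ∎
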